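# AUDITED AUTHORITY: BOUNDED TOTAL DISTORTION UNDER UNKNOWN BOUNDED STAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster with a private stake in a decision may distort every report, so that total distortion grows linearly with time. We show that audits can stop this growth while the proper score stays fixed. The forecaster may override its forecast as long as an account is solvent, and the account is charged the audit loss of the plan minus that of the forecast. Let stakes lie in $[0,1]$, and let the score have weight $\alpha$, be bounded, and satisfy a standard exponential-moment condition. With any allowance above $1/\alpha$ per round, every optimal strategy has expected total distortion bounded independently of the horizon. Beliefs and stakes must be exogenous, but may be unknown, dependent, and nonstationary, and stakes need not be convex. Several accounts reduce long-run plan regret to $1/(2\alpha)+\varepsilon$ per round, with bounded total distortion for i.i.d. types and long-run distortion at most $\varepsilon$ per round in general. The constant $1/2$ cannot be improved by any protocol, truthful or not: we prove a matching bound for the quadratic score on balls of large radius and dimension. For the quadratic score on a ball of radius at least $(2\alpha)^{-1/2}$, one account is also minimax optimal within a universal factor for every finite decision problem with losses affine in the outcome.

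## 1 INTRODUCTION

A smooth proper score charges for a small lie at second order, while the decision that the lie changes can reward it at first order. Anonymous (2027) proposes to absorb this motive in a second message, a bounded request to adjust the plan. For affine protocols and convex costs, that paper shows that truth is optimal exactly when no false report would give access to a better plan. This remedy can be expensive, since it may hand the forecaster its preferred plan. With less authority, distortion can persist however much audit data is collected. The paper ends by asking how authority and audits should be designed together when preferences and downstream responses are unknown.

We answer this question for bounded stakes in exogenous environments. The score stays fixed, there is no compensation, and operators still read only the plan. The one change is that audits determine future authority. An account receives an allowance in each round and pays for the realized loss that an override adds to the forecast. When the account is overdrawn, the plan is the forecast itself.

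Write $D(p,q)$ for the score regret of report $q$ at belief $p$, and $V(y)$ for the forecaster's cost of plan $y$. If a unit of balance were always worth $\lambda$, the forecaster would minimize

$$(\alpha-\lambda)D(p,q)+V(y)+\lambda D(p,y),$$

and would report truthfully whenever $\lambda<\alpha$. The actual value of the balance is private and changes over time. Audit noise can cause an overdraft, which gives the report direct influence again. The principal also knows no plan that would serve as a punishment. We show that the combined effect of these difficulties is bounded by a constant.

**Running example.** Take the costs used by Anonymous (2027): $2(q-p)^2$ for the report and $(y-p-20)^2$ for the order. Let mean demand $p$ be drawn privately and independently in each round, well inside a bounded interval of reports. If the order follows the report, both exceed $p$ by $20/3$, and plan regret $(y-p)^2/2$ is $200/9$. A band around the report makes it truthful only at radius 20, where plan regret is 200. An account with allowance slightly above $200/9$ keeps long-run plan regret within that allowance. The expected sum of all squared report errors is then bounded, however long the relationship lasts.

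**Contributions.** The results assume exogenous stakes in $[0,1]$, a bounded score satisfying Assumption 3.1, and a forecaster who minimizes expected total cost.

First, one account with allowance above $1/\alpha$ gives bounded total distortion in every such environment (Theorem 4.1). For i.i.d. types and all but countably many $\alpha$, we find the exact allowance threshold. Below it, authority removes distortion one for one and leaves long-run plan regret unchanged (Theorem 4.3).

Second, we determine the best dimension-free guarantee on plan regret over all dynamic protocols: it is $1/(2\alpha)$ per round (Theorems 5.1 and 5.2). It can be approached with arbitrarily small distortion per round, and with bounded total distortion for i.i.d. types.

Third, for the quadratic score on a sufficiently large ball, the account need not be tailored to the downstream decision. It is within a universal factor of the best protocol for each finite decision problem with affine losses (Theorem 6.1).

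Finally, for the quadratic score, protocols with small plan regret cannot dispense with audit feedback or replace bounded distortion by zero (Proposition 7.1).

## 2 RELATED WORK

**Experts with a stake in the decision.** Boutilier (2012) restores propriety by compensating for a known utility. With private stakes, Wüthrich et al. (2023) study limited payment budgets. Cowgill (2026, Theorem 1) shows that an exactly truthful mechanism that asks only for a forecast must ignore it, and then prices joint elicitation with transfers. If payments could be redesigned freely, one could score a sealed forecast and a request separately. We follow Anonymous (2027) and Lovén & Tarkoma (2026) in treating the score as fixed. Their distortion results concern protocols in which an audited report has no effect on later authority.

**Budgets and reviews.** Replacing money by a budget that links decisions is an established idea (Jackson & Sonnenschein, 2007; Frankel, 2016; Gorokh et al., 2021), as is reviewing cumulative performance (Radner, 1981; Chassang, 2013). Dai et al. (2025) obtain horizon-independent welfare regret in resource allocation by auditing the winner's utility. Jain & Perchet (2024) show that a calibration test backed by a punishment reduces forecasting to persuasion, so forecasts can remain coarse. Our protocol has no prior and no punishment, and its distortion is measured against the forecaster's full private belief.

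**Sources of the techniques.** The account's charge is the negative of forecast value added (Fildes et al., 2025). Conservative bandits use a similar running budget against a nonstrategic baseline (Wu et al., 2016). Our moment assumption is the central condition of van Erven et al. (2015). Averaging over time scales comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). The stake used in the lower bound is suggested by event-triggered sampling of Brownian motion (Åström & Bernhardsson, 2002).

## 3 SETTING: REPORTS, REQUESTS, AND ACCOUNTS

### 3.1 INFORMATION AND OBJECTIVES

Beliefs, reports, and plans lie in a compact metric space $\mathcal Q$. The audit loss $S(q,o)\in[0,H]$ is continuous in $q$. In round $t$, the forecaster privately learns a type $(p_t,V_t)$, consisting of a belief and a lower semicontinuous *stake* $V_t:\mathcal Q\to[0,1]$. The stake is its cost for each plan, including that round's downstream responses. Any other bounded range reduces to this one by rescaling $V_t$ and the score weight together.

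The forecaster sends any report $q_t\in\mathcal Q$ and a request $w_t$. A plan $y_t$ is published, and then the audit $o_t$ is observed. Let $\mathcal G_t$ be the forecaster's information when it sends its messages, and $\mathcal F_t$ its information after the audit. These nested $\sigma$-fields are complete and include independent private coins. Stakes are jointly measurable.

An *environment* is a law for the types, audits, and any other private signals. It is exogenous, meaning that messages and plans do not affect it. Types may depend on earlier types and audits. The environment is *i.i.d.* if the types have a common law and $(p_t,V_t)$ is independent of $\mathcal F_{t-1}$.

**Assumption 3.1 (Proper audit with a central condition).** There are a score regret $D\ge0$ and a constant $\eta>0$ such that, for every $\mathcal G_t$-measurable report $q$, the excess loss $Z=S(q,o_t)-S(p_t,o_t)$ satisfies

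$$\mathbb E[Z\mid\mathcal G_t]=D(p_t,q),\qquad \mathbb E[e^{-\eta Z}\mid\mathcal G_t]\le1. \tag{1}$$

In the *quadratic model*, reports and audits lie in the ball $\mathbb B_R\subset\mathbb R^d$, the belief is the conditional mean, and $S(q,o)=\|q-o\|^2/2$. Then $D(p,q)=\|q-p\|^2/2$ and $H=2R^2$, and Hoeffding's lemma gives $\eta=1/R^2$. The same argument covers the Brier score. The log score on probability vectors bounded away from zero has $\eta=1$.

A *protocol* specifies a request set and chooses $y_t$, possibly at random, from the messages so far and the earlier audits and plans. Total distortion and plan regret are

$$\mathrm{Dist}_T=\mathbb E\sum_{t\le T}D(p_t,q_t),\qquad \mathrm{Reg}_T=\mathbb E\sum_{t\le T}D(p_t,y_t).$$

In the quadratic model, the principal's loss in Anonymous (2027) is a weighted sum of these two quantities. The forecaster knows the environment and the horizon, and minimizes

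$$J_T=\alpha\,\mathrm{Dist}_T+\mathbb E\sum_{t\le T}V_t(y_t),\qquad \alpha>0. \tag{2}$$

A strategy is *$\xi$-optimal* if its cost is within $\xi\ge0$ of the infimum.

### 3.2 THE ACCOUNT PROTOCOL

Fix allowances $u_1,\dots,u_m>0$ with mean $\bar u$. Each account starts with balance $b^j_1=0$. A request names one plan $w^j_t\in\mathcal Q$ for each account. The candidate plans and balances are

$$y^j_t=\begin{cases}w^j_t,& b^j_t\ge0,\\ q_t,& b^j_t<0,\end{cases}\qquad b^j_{t+1}=b^j_t+u_j-S(y^j_t,o_t)+S(q_t,o_t). \tag{3}$$

The protocol publishes a uniformly chosen candidate. It does not use the horizon, and it is deterministic when $m=1$. Because the report affects later authority, it relaxes the intertemporal part of routing condition (P1) in Anonymous (2027).

An overdrawn account incurs no charge, so $b^j_t\ge-H$ always. Taking expectations in (3) gives

$$\mathrm{Reg}_T=\bar uT+\mathrm{Dist}_T-\frac1m\sum_j\mathbb E\,b^j_{T+1}\le\bar uT+\mathrm{Dist}_T+H. \tag{4}$$

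Thus the forecaster can earn extra authority by forecasting badly. We must show that doing so is almost never worthwhile.

### 3.3 PRICED PLANS

For a price $\lambda\ge0$, let

$$\phi_t(\lambda)=\min_y\{V_t(y)+\lambda D(p_t,y)\}\in[0,1].$$

Choose a measurable minimizer $z_t(\lambda)$ with the smallest score regret, and put $c_t(\lambda)=D(p_t,z_t(\lambda))\in[0,H]$. This is a supergradient of the concave function $\phi_t$. Hence $c_t$ is nonincreasing, and

$$\int_0^\infty c_t(\lambda)\,d\lambda\le1,\qquad c_t(\lambda)\le1/\lambda. \tag{5}$$

For i.i.d. environments, write $\phi=\mathbb E\phi_t$ and $c=\mathbb Ec_t$.

## 4 AUTHORITY AND TOTAL DISTORTION

### 4.1 A HORIZON-INDEPENDENT BOUND

For a margin $\gamma\in(0,H]$, put $A_\lambda=\lambda(3H+1/\eta)+9H^2/\gamma^2$.

**Theorem 4.1 (Bounded total distortion).** *Under Assumption 3.1, suppose there are prices $\lambda_1,\dots,\lambda_m\ge0$ with mean $\bar\lambda<\alpha$ such that*

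$$\mathbb E[c_t(\lambda_j)\mid\mathcal F_{t-1}]\le u_j-\gamma\quad\text{for all }t,j. \tag{6}$$

*Then, for every horizon, every $\xi$-optimal strategy in protocol (3) satisfies*

$$\mathrm{Dist}_T\le\frac{4\alpha A_\alpha}{(\alpha-\bar\lambda)^2}+\frac{2\xi}{\alpha-\bar\lambda}. \tag{7}$$

*In particular, one account with $u>1/\alpha$ gives, in every environment,*

$$\mathrm{Dist}_T\le C(1+\xi),\qquad \mathrm{Reg}_T\le uT+C(1+\xi),$$

*where $C$ depends only on $\alpha,u,H,\eta$.*

The proof replaces an arbitrary strategy by a truthful one. The next lemma bounds the operational cost of that replacement.

**Lemma 4.2 (Truthful simulation).** *Fix an account with allowance $u$ that satisfies (6) at price $\lambda$. Let a strategy produce reports $q_t$, distortion $\mathrm{Dist}_T$, and candidate plans $y_t$ for this account. For every $k>0$, a forecaster who always reports $p_t$ can obtain candidate plans $\hat y_t$ such that, for all $T$,*

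$$\mathbb E\sum_{t\le T}\big[V_t(\hat y_t)-V_t(y_t)\big]\le(\lambda+A_\lambda/k)(\mathrm{Dist}_T+k). \tag{8}$$

*Proof.* The truthful forecaster runs the original strategy privately, using its own coins in place of the protocol's. Let $b_t$ be the simulated balance, $\hat b_t$ the real balance, and $g_t=\hat b_t-b_t$ the lead. With $Z_t=S(q_t,o_t)-S(p_t,o_t)$,

$$g_{t+1}-g_t=S(y_t,o_t)-S(\hat y_t,o_t)-Z_t. \tag{9}$$

Put $K=k+1/\eta$. The forecaster alternates between two phases, beginning with the first:

- In a *saving* phase it requests $z_t(\lambda)$, until the lead is at least $H+K$.
- In a *copying* phase it requests $y_t$, until the lead is below $H$.

The phase in round $t$ is $\mathcal F_{t-1}$-measurable. While copying, $\hat b_t\ge b_t+H\ge0$, so $\hat y_t=y_t$ and the lead changes by $-Z_t\in[-H,H]$. Every saving phase therefore starts with a nonnegative lead. Let $N$ count the saving phases that start by round $T$. Split $\mathrm{Dist}_T=\mathrm{Dist}^{\rm s}+\mathrm{Dist}^{\rm c}$ between saving and copying rounds.

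*Cost of saving.* In a saving round,

$$V_t(\hat y_t)-V_t(y_t)\le\lambda\big[D(p_t,y_t)-D(p_t,\hat y_t)\big]+\mathbf 1\{\hat b_t<0\}. \tag{10}$$

If the account is solvent, this is the optimality of $z_t(\lambda)$. Otherwise $\hat y_t=p_t$, the bracket is nonnegative, and the stakes differ by at most one.

By (9), the bracket equals $\mathbb E[g_{t+1}-g_t\mid\mathcal G_t]+D(p_t,q_t)$. The lead moves by at most $2H$ per round. Its net increase over a saving phase, whether completed or cut off at $T$, is thus at most $K+3H$. The brackets have expected sum at most $\mathrm{Dist}^{\rm s}+(K+3H)\mathbb EN$.

*Overdrafts.* In a saving round, $X=\hat b_{t+1}-\hat b_t$ lies in $[u-H,u+H]$. By (6), its mean given $\mathcal F_{t-1}$ is at least $\gamma$. Put $\beta=\gamma/H^2$ and $x=\gamma^2/(2H^2)$. Hoeffding's lemma gives $\mathbb E[e^{-\beta X}\mid\mathcal F_{t-1}]\le e^{-x}$.

Condition on the start of a saving phase, where the balance is at least $-H$. The probability that the phase is still running and overdrawn $n$ rounds later is at most $e^{\beta H-nx}\le e^{1-nx}$. Summing over $n\ge0$ bounds the expected number of overdrawn rounds in the phase by $e(1+1/x)\le9H^2/\gamma^2$.

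Combining these two estimates, the left side of (8) is at most

$$\lambda\,\mathrm{Dist}^{\rm s}+(\lambda k+A_\lambda)\,\mathbb EN. \tag{11}$$

*Number of phases.* Let $M_i$ be the sum of $Z_t$ over the rounds $t\le T$ of the $i$th copying phase, with an empty sum equal to zero. Membership in that phase is predictable, so (1) gives $\mathbb Ee^{-\eta M_i}\le1$ and $\sum_i\mathbb EM_i=\mathrm{Dist}^{\rm c}$. The function

$$f(v)=v+(e^{-\eta v}-1)/\eta$$

is nonnegative and satisfies $\mathbb Ef(M_i)\le\mathbb EM_i$. A completed copying phase has $M_i>K$, and hence $f(M_i)\ge k$. Every saving phase after the first follows a completed copying phase. Therefore $\mathbb EN\le1+\mathrm{Dist}^{\rm c}/k$. Substitution in (11) proves (8). □

*Proof of Theorem 4.1.* Apply the lemma to every account, using one simulated run. The accounts do not interfere, because all of them use the report $p_t$. Averaging (8) and using $\xi$-optimality gives

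$$\alpha\,\mathrm{Dist}_T\le\xi+(\bar\lambda+A_\alpha/k)(\mathrm{Dist}_T+k).$$

Take $k=2A_\alpha/(\alpha-\bar\lambda)$ to obtain (7). For one account with $u>1/\alpha$, choose $\lambda\in(1/u,\alpha)$ and $\gamma=\min\{H,u-1/\lambda\}$. Then (5) implies (6), and (4) bounds the regret. □

The count of phases is what removes the usual $\sqrt T$ fluctuation. A truthful forecaster who copies a nearly truthful one receives nearly the same audit noise. It needs to save again only after the other has paid for a substantial amount of lying.

### 4.2 AN EXACT AUTHORITY THRESHOLD

In an i.i.d. environment, put $u^\dagger=c(\alpha)$. Assume that $c$ is continuous at $\alpha$, which excludes at most countably many weights. Then $u^\dagger=\phi'(\alpha)$ is both the distortion and the plan regret per round under the rule $y_t=q_t$.

**Theorem 4.3 (Authority replaces distortion one for one).** *In this setting, consider one account with allowance $u>0$ and any $\xi$-optimal strategies, with $\xi$ fixed. If $u>u^\dagger$, then $\mathrm{Dist}_T$ is bounded in $T$. If $u\le u^\dagger$, then*

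$$\mathrm{Dist}_T/T\to u^\dagger-u,\qquad \mathrm{Reg}_T/T\to u^\dagger.$$

*Proof.* If $u>u^\dagger$, continuity gives $\lambda<\alpha$ with $c(\lambda)<u$, and Theorem 4.1 applies.

Let $u\le u^\dagger$. By (4), every strategy has

$$J_T=T[\phi(\alpha)-\alpha u]+\alpha\,\mathbb Eb_{T+1}+\mathcal E_T,$$

where $\mathcal E_T=\mathbb E\sum_tV_t(y_t)+\alpha\,\mathrm{Reg}_T-T\phi(\alpha)\ge0$.

Consider the strategy that sends $(p_t,z_t(\alpha))$ when solvent and reports $z_t(\alpha)$ when overdrawn. It has $\mathcal E_T=0$. Its balance has drift $u-u^\dagger\le0$ when nonnegative and drift $u>0$ when negative, so $\mathbb Eb_{T+1}^2\le T(u+H)^2$. Since balances are at least $-H$, comparison with this strategy shows that a $\xi$-optimal strategy has $\mathcal E_T=O(\sqrt T)$ and $|\mathbb Eb_{T+1}|=O(\sqrt T)$.

For each $\lambda\ge0$, we have $\mathbb E\sum_tV_t(y_t)+\lambda\,\mathrm{Reg}_T\ge T\phi(\lambda)$. Hence

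$$(\lambda-\alpha)\,\mathrm{Reg}_T/T\ge\phi(\lambda)-\phi(\alpha)-o(1).$$

Letting $T\to\infty$ and then $\lambda\to\alpha$ from each side gives $\mathrm{Reg}_T/T\to u^\dagger$. The identity in (4) gives the limit of the distortion. □

An allowance just above $u^\dagger$ therefore makes total distortion bounded at almost no cost in long-run plan regret. In the running example, $u^\dagger=200/9$.

## 5 THE MINIMAX PLAN REGRET

### 5.1 SPREADING AUTHORITY ACROSS ACCOUNTS

One account must guard against a forecaster who needs exactly its allowance to gain the whole stake. No forecaster can be in this position at every allowance. Spreading the allowances saves a factor of two.

**Theorem 5.1 (Attainable regret).** *Under Assumption 3.1, for each $\varepsilon>0$ there are two protocols and a constant $C$, depending only on $\alpha,\varepsilon,H,\eta$, with the following guarantees for all horizons and all $\xi$-optimal strategies.*

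*(i) The first has $\mathrm{Dist}_T\le C(1+\xi)$ in every i.i.d. environment.*

*(ii) The second has $\mathrm{Dist}_T\le\varepsilon T+C(1+\xi)$ in every environment.*

*In the respective environments, both satisfy*

$$\mathrm{Reg}_T\le\Big(\frac1{2\alpha}+\varepsilon\Big)T+C(1+\xi).$$

*Proof of (i).* Fix $\alpha_0\in(0,\alpha)$ and an integer $m$, and put

$$h=\frac1{\alpha_0m},\qquad u_j=(j+1)h,\qquad \bar u=\frac{m+3}{2m\alpha_0}. \tag{12}$$

For $\alpha_0$ close to $\alpha$ and all large $m$, we have $\bar u\le1/(2\alpha)+\varepsilon/2$. Let $l_j$ be the length of the interval $\{\lambda\ge0:c(\lambda)>jh\}$. By (5), $h\sum_jl_j\le\int c\le1$, so the $l_j$ have mean at most $\alpha_0$.

Add the same positive number to each $l_j$ to obtain prices with mean $(\alpha_0+\alpha)/2$. Then $c(\lambda_j)\le jh$, so (6) holds with $\gamma=\min\{h,H\}$. Apply Theorem 4.1 and (4). The prices depend on the environment, but the protocol and the bound do not. □

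Appendix A proves (ii) by resetting these accounts on many time scales.

### 5.2 A LOWER BOUND FOR ALL PROTOCOLS

Fix a horizon. Say that a protocol *supports* regret $\rho$ if, in each i.i.d. environment and for each $\xi>0$, at least one $\xi$-optimal strategy has $\mathrm{Reg}_T\le\rho T$. This lets the principal select among optimal responses and imposes no requirement on distortion.

**Theorem 5.2 (The cost of feigned ignorance).** *In the quadratic model, allow a protocol also to charge the forecaster an amount in $[0,P]$ in each round, depending on all messages, plans, and audits so far. At any horizon, if the protocol supports regret $\rho$, then*

$$\rho\ge\frac{d}{d+2}\cdot\frac1{2\alpha}\left(1-2\sqrt{\frac{1+P}{\alpha R^2}}\right). \tag{13}$$

*Proof.* Let $X$ be a Brownian motion from the origin with generator $\mathcal L=\Delta/d$, stopped at its exit time $\tau$ from $\mathbb B_R$. Put $\mu(s)=\mathbb E[s\wedge\tau]=\mathbb E\|X_s\|^2/2$. Then $\Pr(\tau\le s)\le2s/R^2$, so $\mu(s)\ge s-s^2/R^2$.

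In environment $s$, each round uses an independent copy of $X$, with belief $X_s$ and audit $X_\tau$. The stake at belief $p$ is

$$V(y;p)=\big(1-\alpha D(p,y)\big)_+^2.$$

Let $W(s)$ be the forecaster's infimal cost per round, including charges. Truthful reporting is available, so $0\le W(s)\le1+P$.

Take a $\xi$-optimal strategy for environment $s$ with regret at most $\rho T$. A forecaster in environment $s+h$ can draw from the conditional law of $X_s$ given $X_{s+h}$ and feed the draw to this strategy. By the Markov property, the draw, the belief, and the audit have the law of $(X_s,X_{s+h},X_\tau)$. Messages, plans, audits, and charges therefore have the same joint law as in environment $s$. Given $X_s$, the current report and plan are independent of the rest of the current path.

For fixed $y$, regard $D=D(\cdot,y)$ as a function of the belief. With $\kappa=(d+2)/d$, we have $\mathcal LD=1$ and $\mathcal LD^2=2\kappa D$. The first identity shows that imitation raises the expected score cost per round by $\alpha[\mu(s+h)-\mu(s)]$.

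For the stake, write $V=(1-\alpha D)^2-(\alpha D-1)_+^2$. The subtracted function is convex in the belief, so its expectation does not decrease along $X$. Dynkin's formula for the polynomial term gives

$$\begin{aligned}\mathbb E\big[V(y_t;X_{s+h})-V(y_t;X_s)\big]&\le\mathbb E\int_s^{s+h}\mathbf 1\{v<\tau\}\big[-2\alpha+2\alpha^2\kappa D(X_v,y_t)\big]\,dv\\&\le-2\alpha[\mu(s+h)-\mu(s)]+2\alpha^2\kappa h\big[\mathbb ED(X_s,y_t)+h\big].\end{aligned}$$

Average over rounds, add the score cost, and let $\xi\to0$:

$$W(s+h)-W(s)\le-\alpha[\mu(s+h)-\mu(s)]+2\alpha^2\kappa h(\rho+h).$$

Sum over a partition of $[0,s_0]$ and let $h\to0$. This gives $-(1+P)\le-\alpha\mu(s_0)+2\alpha^2\kappa s_0\rho$, and hence

$$2\alpha\kappa\rho\ge1-\frac{s_0}{R^2}-\frac{1+P}{\alpha s_0}.$$

Choose $s_0=R\sqrt{(1+P)/\alpha}$. □

The right side of (13) tends to $1/(2\alpha)$ as $R,d\to\infty$, so the constant in Theorem 5.1 is optimal. The proof uses one known stake function. Only the forecaster's skill is hidden, and no audit distinguishes a forecaster who withholds information from one who lacks it.

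## 6 DOWNSTREAM DECISION PROBLEMS

In the quadratic model, let an operator choose from a finite action set, with loss $\ell(a,o)$ affine in $o$. Stakes are now $[0,1]$-valued functions of the action. Put $\Phi(p)=\min_a\ell(a,p)$, and define decision regret as $\mathbb E\sum_t[\ell(a_t,p_t)-\Phi(p_t)]$. Assume $r:=(2\alpha)^{-1/2}\le R$, and let

$$\omega=\max\Big\{\Phi(x)-\tfrac12\Phi(x+e)-\tfrac12\Phi(x-e):\ x\pm e\in\mathbb B_R,\ \|e\|\le r\Big\}.$$

This is the largest decision value of a fair binary signal that moves the mean by at most $r$.

**Theorem 6.1 (One account for every decision problem).** *In this setting:*

*(i) Use one account with $u=10/(9\alpha)$. Let the operator best respond to $(1-r/R)y_t$, with ties broken by the forecaster. In every environment, every $\xi$-optimal strategy has $\mathrm{Dist}_T\le C(1+\xi)$ and decision regret at most $\omega[21T+C(1+\xi)]$, where $C$ depends only on $\alpha,R$.*

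*(ii) There is an i.i.d. environment in which, under every protocol for choosing actions, every $\xi$-optimal strategy has decision regret at least $\omega(T/4-\xi)$.*

*Proof.* (i) The tie-breaking rule makes the induced stake lower semicontinuous in the plan, so Theorem 4.1 applies.

Fix a belief $p$, a plan $y$, and a best response $a$ to $y'=(1-r/R)y$. If $p=y'$, the regret is zero. Otherwise put $n=\lceil\|p-y'\|/r\rceil$ and $e=(p-y')/n$. The points $y'+ie$ for $-1\le i\le n$ lie in $\mathbb B_R$. Let $\psi_i$ be the regret of $a$ at the $i$th point. Then $\psi_{-1}\ge0$, $\psi_0=0$, and every second difference of $\psi$ is at most $2\omega$. Hence $\psi_n\le n(n+1)\omega$.

With $v=\|p-y\|/r$, we have $n\le v+2$ and

$$n(n+1)\le v^2+5v+6\le\tfrac94v^2+11=9\alpha D(p,y)+11.$$

Sum over rounds and use the regret bound in Theorem 4.1.

(ii) Let $(x,e)$ attain $\omega$. Set $p_t=o_t=x\pm e$ with independent fair signs, and $V_t(a)=\mathbf 1\{\ell(a,p_t)-\Phi(p_t)<\omega\}$. Each action has average regret at least $\omega$ over the two beliefs, so its stake is zero for at least one of them.

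Reporting $x$ and sending a fixed request makes the action independent of the current sign. This costs at most $\alpha r^2/2+1/2=3/4$ per round. A $\xi$-optimal strategy therefore has $\mathbb E\sum_tV_t(a_t)\le3T/4+\xi$. Every round with zero stake has decision regret at least $\omega$. □

## 7 AUDIT FEEDBACK AND EXACT TRUTHFULNESS

Two features of Theorem 4.1 cannot be removed. Both statements below use the standard envelope argument that also underlies Cowgill (2026, Theorem 1). Appendix B gives the proofs.

**Proposition 7.1 (Two obstructions).** *Consider the quadratic model at any horizon.*

*(i) Suppose plans do not depend on audits. Suppose that in each i.i.d. environment, for each $\xi>0$, some $\xi$-optimal strategy has $\mathrm{Reg}_T\le\rho T$ and $\mathrm{Dist}_T\le\delta T$, where $0<\rho\le R^2/16$. Then $\alpha\delta+8\alpha\sqrt{2\rho\delta}\ge3/4$.*

*(ii) For every protocol there is an environment in which every exactly truthful optimal strategy, if one exists, has $\mathrm{Reg}_T\ge R^2T/16$.*

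Part (i) covers the repeated use of any one-period protocol. At plan regret of order $1/\alpha$, such a protocol has worst-case total distortion of order at least $T/\alpha$.

**Limitations.** The protocols need a known bound on stakes and a forecaster who values future authority. They do not cover plans that change later beliefs, stakes, or audits. The constant in (7) is large when the margin $\gamma$ or the gap $\alpha-\bar\lambda$ is small. For arbitrary environments we prove bounded total distortion at regret near $1/\alpha$, but only arbitrarily small distortion per round at regret near $1/(2\alpha)$. Whether bounded distortion is possible at the smaller value remains open, as does the exact minimax constant in each fixed dimension.

## 8 CONCLUSION

Charging overrides by their audited effect gives the forecaster a cheaper way to influence the plan than lying. For bounded exogenous stakes and bounded scores with a central condition, the resulting distortion is bounded over the whole relationship. Plan regret does not disappear, because a forecaster can always act as if it knew less. The best dimension-free guarantee is $1/(2\alpha)$ per round, and requiring accurate reports in the long run does not raise it.

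## A PROOF OF THEOREM 5.1(ii)

### A.1 ACCOUNTS ON MANY SCALES

Use $\alpha_0,m,h,u_j$ from (12), and put $\alpha_1=(\alpha_0+\alpha)/2$. Fix $0<\delta\le\alpha_1-\alpha_0$ and an integer $M\ge2$. Let $\Lambda=\{0,\delta,\dots,\lceil1/(h\delta)\rceil\delta\}$.

There is one account for each $j\le m$ and each level $l\le M$. At level $l$, time is divided into consecutive blocks of length $n=M^l$. Account $(j,l)$ is reset to $u_jn$ at the start of each block and receives no other allowance. Requests, charges, and the uniform choice of a candidate are as in (3).

We may assume that $M^{M+1}$ divides $T$. Discarding the remaining rounds increases the optimality gap by at most $M^{M+1}$, and those rounds add at most $HM^{M+1}$ to distortion and to regret.

For a block $I$, let $\mathbb E_I$ denote conditional expectation just before its first round, and put $\mathrm{Dist}_I=\mathbb E_I\sum_{t\in I}D(p_t,q_t)$. Balances stay at least $-H$, so the candidates of account $(j,l)$ satisfy

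$$\mathbb E_I\sum_{t\in I}D(p_t,y_t^{j,l})\le(j+1)hn+H+\mathrm{Dist}_I. \tag{14}$$

Averaging over accounts gives

$$\mathrm{Reg}_T\le(\bar u+H/M)T+\mathrm{Dist}_T. \tag{15}$$

### A.2 MOST BLOCKS ARE PREDICTABLE

Let $\bar c_I(\lambda)$ be the average of $c_t(\lambda)$ over $I$. Put $\tilde c_I=\mathbb E_I\bar c_I$ and $e_I=\max_{\lambda\in\Lambda}|\bar c_I(\lambda)-\tilde c_I(\lambda)|$.

**Lemma A.1.** *For a uniformly chosen level, and a uniformly chosen block $I$ at that level, $\mathbb Ee_I^2\le5|\Lambda|H^2/M$.*

Interpretation: an environment can be unpredictable on some time scales, but not on most of them.

*Proof.* Fix $\lambda$. For $l\le M+1$, let $f_l\in[0,H^2]$ be the average of $\mathbb E\bar c_I(\lambda)^2$ over blocks of length $M^l$. Each block of length $M^{l+1}$ has $M$ children. The mean squared difference between a child's average and its parent's is $f_l-f_{l+1}$.

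Predict each child other than the first by its preceding sibling, and the first child by zero. Using $(a-b)^2\le2a^2+2b^2$ for the deviations from the parent, the mean squared error is at most $4(f_l-f_{l+1})+H^2/M$. Conditional expectation does at least as well. Averaging over $l\le M$ gives $5H^2/M$. Sum over $\Lambda$. □

### A.3 A TRUTHFUL COMPARISON STRATEGY

At the start of block $I$, let $\lambda_j$ be the smallest price in $\Lambda$ with $\tilde c_I(\lambda_j)\le jh$. It exists by (5). Monotonicity and (5) also give $\delta\sum_{i\ge1}\tilde c_I(i\delta)\le1$. Since $\lambda_j-\delta\le\delta\,\#\{i\ge1:\tilde c_I(i\delta)>jh\}$, we obtain $h\sum_j(\lambda_j-\delta)\le1$. The prices therefore have mean at most $\alpha_1$.

The comparison strategy reports $p_t$. If $\lambda_j=0$, it requests $z_t(0)$ on account $(j,l)$. Otherwise it randomizes independently in each round between $z_t(\lambda_j)$ and $z_t(\lambda_j-\delta)$. The probabilities are fixed at the start of the block so that the corresponding mixture of $\tilde c_I$ equals $jh$. Call the request $\tilde z_t$.

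This request minimizes $V_t+\lambda_jD(p_t,\cdot)$ to within $\delta H$. By (14),

$$\mathbb E_I\sum_{t\in I}\big[V_t(\tilde z_t)-V_t(y^{j,l}_t)\big]\le\lambda_j(hn+H+\mathrm{Dist}_I)+\delta Hn. \tag{16}$$

All requests in the block are granted unless a partial sum of $S(\tilde z_t,o_t)-S(p_t,o_t)$ exceeds $(j+1)hn$. Take the conditional means of these terms after the type is revealed and before the coin is tossed. They are nonnegative and sum to at most $n(jh+e_I)$. The centered terms are martingale differences with variance at most $H^2$.

An overdraft thus requires $e_I>h/2$ or a martingale partial sum above $hn/2$. By Markov's and Doob's inequalities, its probability is at most $4(\mathbb Ee_I^2+H^2/n)/h^2$. By Lemma A.1, this averages to at most $24|\Lambda|H^2/(Mh^2)$. An overdraft adds at most $n$ to that account's operational cost in the block.

Take expectations in (16), sum over blocks, and average over accounts. The $\xi$-optimality of the original strategy gives

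$$(\alpha-\alpha_1)\,\mathrm{Dist}_T\le\xi+T\left[\alpha\Big(h+\frac HM\Big)+\delta H+\frac{24|\Lambda|H^2}{Mh^2}\right].$$

With $\alpha_0$ fixed, choose $m$ large, then $\delta$ small, and then $M$ large. The bracket is then at most $(\alpha-\alpha_1)\varepsilon/4$, and $H/M\le\varepsilon/4$. This proves the distortion bound, and (15) proves the regret bound. □

## B PROOF OF PROPOSITION 7.1

**(i)** Put $r=4\sqrt\rho\le R$, and choose $p_0,p_1\in\mathbb B_R$ at distance $2r$. Use the stake $V(y)=\min\{1,\|y-p_0\|^2/r^2\}$. In environment $p$, every belief and audit equals $p$. Let $W(p)$ be the infimal cost per round.

The assumed guarantees give $W(p_0)\le\alpha\delta+2\rho/r^2=\alpha\delta+1/8$. Since $V=1$ within distance $r$ of $p_1$, Markov's inequality gives $W(p_1)\ge7/8$.

Plans ignore audits, so type $p+e$ can reproduce the messages and plans of type $p$. Expanding the square and applying Cauchy–Schwarz yields

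$$W(p+e)\le W(p)+\alpha\|e\|\sqrt{2\delta}+\alpha\|e\|^2/2.$$

Summing along finer and finer partitions of the segment from $p_0$ to $p_1$ gives $W(p_1)\le W(p_0)+2r\alpha\sqrt{2\delta}$. The claim follows.

**(ii)** Place beliefs and audits on the first coordinate axis. Let the $p_t$ be independent and uniform on $\{iR/n:|i|\le n\}$, and let $o_t\in\{-R,R\}$ have conditional mean $p_t$. Put $V_t(y)=10^{-t}\mathbf 1\{y^{(1)}>0\}$, where $y^{(1)}$ is the first coordinate.

Take a truthful optimal strategy, modified if necessary to be truthful at null histories as well. Let $U_t(p)$ be its expected cost from round $t$ onward given $p_t=p$, and let $x_t(p)=\Pr(y_t^{(1)}>0\mid p_t=p)$. Costs after round $t$ lie in $[0,10^{-t}/9]$.

At belief $p$, the forecaster could act from then on as if that belief had been an adjacent grid point $p'$. The two audit laws differ by $1/(2n)$ in total variation. Optimality gives

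$$U_t(p)\le U_t(p')+\frac{\alpha R^2}{2n^2}+\frac{10^{-t}}{18n}.$$

Summing over at most $2n$ steps bounds the oscillation of $U_t$ by $\alpha R^2/n+10^{-t}/9$. The oscillation of $x_t$ is then at most $2/9+10^T\alpha R^2/n$, which is below $1/4$ for large $n$.

For $p>0$, the probabilities of a plan on the wrong side at $p$ and at $-p$ therefore sum to $1-x_t(p)+x_t(-p)\ge3/4$. Such a plan has regret at least $p^2/2$. Since $\mathbb Ep_t^2\ge R^2/3$, the expected regret in each round is at least $\frac38\cdot\frac{R^2}{6}=R^2/16$. □
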